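# EXTENDED BAUM TRANSFORMATIONS FOR GENERAL FUNCTIONS: EXPLICIT CONSTANTS AND A CONVERGENCE RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extended Baum (EB) transformations are a standard tool for discriminative training of Gaussian mixtures. Kanevsky proved that one EB step increases a general differentiable objective if its constant $C$ is large enough. We give an explicit threshold for $C$ and then analyze the whole iteration. With explicit constants and trainable weights, every step is a growth transformation, and after $t$ steps the objective is within $(\log t)^{O(1)}/t$ of its limit. This holds for a class of objectives containing maximum mutual information and expected accuracy, for full covariances, all data and every starting point. We assume no concavity, no variance floor and no bound on the iterates. The rate is exact up to its logarithmic factor. The constants grow at most like a power of $\log t$, and an example shows that every schedule of size $o(\log^2t)$, including every fixed $C$, can fail.

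## 1. INTRODUCTION

Let $y_1,\dots,y_m\in\mathbb R^n$ be training data, and let $F(z)$ be a function of the positive variables
$$z_{ij}=w_j\,\mathcal N(y_i;\mu_j,\Sigma_j),\qquad j=1,\dots,J.$$
Write $u_{ij}=\log z_{ij}$ and $f(u)=F(z)$, and put
$$c_{ij}=z_{ij}\frac{\partial F}{\partial z_{ij}}=\frac{\partial f}{\partial u_{ij}},\qquad \gamma_j=\sum_i c_{ij}.$$
We consider two transformations.

**I. Gaussian densities (EB):**
$$\hat\mu_j=\frac{\sum_i c_{ij}y_i+C_j\mu_j}{\gamma_j+C_j},\tag{1}$$
$$\hat\Sigma_j=\frac{\sum_i c_{ij}y_iy_i^T+C_j(\mu_j\mu_j^T+\Sigma_j)}{\gamma_j+C_j}-\hat\mu_j\hat\mu_j^T.\tag{2}$$

**II. Weights (a gradient step in $\log w_j$):**
$$\hat w_j=w_j\,e^{\gamma_j/B}.\tag{3}$$
In a mixture classifier, $w_j$ is a class prior times a mixture weight, up to a common factor. In a hidden Markov model (HMM), it is a mixture weight times a free scale factor of the state.

EB originates in [2] for discrete distributions and in [3] for Gaussians. Kanevsky [1, Theorem 3] showed that (1, 2) change a differentiable $F$ by $T/C+o(1/C)$, with $T>0$ away from fixed points. Axelrod et al. [4] proved the existence of a suitable constant for maximum mutual information (MMI) by auxiliary functions. For conditional likelihoods, Afify [6] derived closed-form constants from the reverse Jensen inequality of Jebara and Pentland [5]. See also [7, 8]. These arguments control a single step.

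Heigold, Ney and Schlüter [9] note that little is known about the convergence of EB, and they construct a different, convergent algorithm. Wegmann's experiments [10] indicate that EB iterates may leave every compact set. This obstructs the usual convergence arguments, which need an accumulation point [12] or a uniform curvature bound, as in the recent stationarity bounds for mirror descent in [11].

Our results are as follows.

* Theorem 1 replaces the asymptotic statement of [1] by an inequality with an explicit threshold.
* Theorem 2, the main result, gives the rate $(\log t)^{O(1)}/t$ for the iteration (1)–(3), even if the parameters degenerate. We know of no earlier convergence rate for Gaussian EB from an arbitrary starting point.
* Corollary 1 shows that the limit is the global supremum for MMI with fixed reference alignments, and that the power of $t$ is exact.
* Theorem 3 shows that one "sufficiently large $C$" cannot in general serve for all steps.

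The main tool is a gradient inequality with a logarithmic gain (Lemma 2). Its proof uses a curve argument of Kurdyka [13]; for related estimates at infinity see [14]. Bounding the length of a trajectory by a gradient inequality is Łojasiewicz's idea, adapted to discrete iterations in [12]. A $1/t$ rate for one particular softmax objective was obtained from a gradient inequality in [15].

## 2. LINEARIZATION

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Define
$$x_{ij}=\Sigma_j^{-1/2}(y_i-\mu_j),\qquad b_j=\sum_ic_{ij}x_{ij},\qquad A_j=\sum_ic_{ij}(x_{ij}x_{ij}^T-I),$$
$$T_j=|b_j|^2+\tfrac12|A_j|^2,\qquad S_j=\sqrt{\gamma_j^2+T_j},\qquad D_j=C_j+\gamma_j .$$
In the rest of this section we fix $j$ and omit it.

For a polynomial $q$ of degree at most two, let $\|q\|^2=\mathbb E\,q(x)^2$ with $x\sim\mathcal N(0,I)$. An orthonormal basis consists of $1$, $x_k$, $(x_k^2-1)/\sqrt2$ and $x_kx_l$ for $k<l$. Let $h(x)$ be the vector of these polynomials, and put
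$$g(x)=b^Tx+\tfrac12(x^TAx-\operatorname{tr}A).$$
Checking on the basis gives
$$\|g\|^2=\sum_ic_ig(x_i)=T,\qquad \Big|\sum_ic_iq(x_i)\Big|=\big|\mathbb E[(\gamma+g)q]\big|\le S\|q\|.\tag{4}$$

**Lemma 1.** *Suppose that $D>0$ and $\tau:=\sqrt T/D\le1/6$. Then $\hat\Sigma$ is positive definite. The function $\Delta=\log[\mathcal N(y;\hat\mu,\hat\Sigma)/\mathcal N(y;\mu,\Sigma)]$, as a polynomial in $x=\Sigma^{-1/2}(y-\mu)$, satisfies*
$$\|\Delta-g/D\|\le3\tau^2.\tag{5}$$
*Moreover, with $\hat x_i=\hat\Sigma^{-1/2}(y_i-\hat\mu)$,*
$$e^{-2\tau}\Sigma\preceq\hat\Sigma\preceq e^{2\tau}\Sigma,\qquad 1+|\hat x_i|\le e^{2\tau}(1+|x_i|).\tag{6}$$

**Proof.** Formulas (1, 2) commute with affine changes of coordinates. In the coordinate $x$ the new mean is $p=b/D$. The new covariance is $I+X$, where $X=H-pp^T$ and $H=A/D$. We have $\tau^2=|p|^2+\frac12|H|^2$ and $2|H|+|p|^2\le2\sqrt2\,\tau+\tau^2<\frac12$. Hence
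$$|X|^2\le|H|^2+\tfrac12|p|^2\le2\tau^2<\tfrac1{16}.$$
So $I+X$ is positive definite, and $P=(I+X)^{-1}$ has operator norm at most $4/3$. Each eigenvalue $\lambda$ of $X$ satisfies $|\log(1+\lambda)|\le\frac43|\lambda|\le2\tau$. In particular $|\hat x_i|\le e^\tau(|x_i|+\tau)$, and (6) follows.

Expanding the densities gives
$$\Delta(x)=-k+(Pp)^Tx+\tfrac12\big(x^T(I-P)x-\operatorname{tr}(I-P)\big),$$
$$k=\tfrac12p^TPp+\tfrac12\sum_\lambda\Big(\log(1+\lambda)-\frac{\lambda}{1+\lambda}\Big).$$
Each summand equals $\int_0^\lambda s(1+s)^{-2}ds$, which lies in $[0,\frac89\lambda^2]$. Thus $0\le k\le\frac23|p|^2+\frac49|X|^2\le\frac89\tau^2$. From $P-I=-PX$ and $I-P-H=-pp^T-PX^2$ we obtain
$$|(P-I)p|\le\tfrac{4\sqrt2}3\tau^2,\qquad |I-P-H|\le\tfrac53|p|^2+\tfrac43|H|^2\le\tfrac83\tau^2.$$
Therefore
$$\|\Delta-g/D\|^2=k^2+|(P-I)p|^2+\tfrac12|I-P-H|^2\le\tfrac{640}{81}\tau^4\le9\tau^4.$$
Q.E.D.

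For differentiable $F$, (4) and (5) recover the expansion $T/C+o(1/C)$ of [1]. They also correct one coefficient: if $\Sigma^{-1}=\operatorname{diag}(\lambda_k)$, the factor $(\lambda_k^2+\lambda_l^2)/2$ in [1, (68)] should be $\lambda_k\lambda_l$.

## 3. EB FOR GENERAL FUNCTIONS

**Theorem 1.** *Let $f$ be differentiable at the current point $u$. Suppose that, for some numbers $L_{ij}\ge0$ and all $v$,*
$$f(u+v)\ge f(u)+\sum_{ij}c_{ij}v_{ij}-\tfrac12\sum_{ij}L_{ij}v_{ij}^2.\tag{7}$$
*Let $\Lambda_j$ be the largest eigenvalue of $\sum_iL_{ij}h(x_{ij})h(x_{ij})^T$. If $D_j>\frac12\Lambda_j+9S_j$ for all $j$, then (1, 2) give positive definite covariances, and with unchanged weights*
$$F(\hat z)-F(z)\ \ge\ \sum_j\frac{T_j}{D_j}\Big(1-\frac{\frac12\Lambda_j+9S_j}{D_j}\Big).\tag{8}$$

**Proof.** Fix $j$ and omit it. Put $a=\Lambda/(2D)$ and $s=3S/D$. Then $a+3s<1$ and $\tau\le s/3<1/9$. By (4) and (5),
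$$\Big|\sum_ic_i\Delta(x_i)-\frac TD\Big|\le s\frac TD,\qquad (1-s)\tau\le\|\Delta\|\le(1+s)\tau.\tag{9}$$
The definition of $\Lambda$ gives $\sum_iL_i\Delta(x_i)^2\le\Lambda\|\Delta\|^2$. Since $a(2+s)\le(1-3s)(2+s)\le2$, we conclude that
$$\sum_i\Big(c_i\Delta(x_i)-\tfrac12L_i\Delta(x_i)^2\Big)\ge\frac TD\big(1-s-a(1+s)^2\big)\ge\frac TD(1-a-3s).\tag{10}$$
Sum over $j$ and apply (7) with $v_{ij}=\Delta_j(x_{ij})$. Q.E.D.

The proof uses (7) for only one $v$, and that $v$ satisfies $|v_{ij}|\le\frac43|h(x_{ij})|\sqrt{T_j}/D_j$. So it applies to every $C^2$ function. One takes all $L_{ij}$ equal to a bound for the Hessian on the cube $\max|v_{ij}|\le1$, and also requires $D_j\ge\frac43\sqrt{T_j}\max_i|h(x_{ij})|$.

The coefficient $\frac12$ is best possible. Take one standard Gaussian on the line, data $(-\sqrt3,0,\sqrt3)$, $(L_i)=(\frac16,\frac23,\frac16)$, and equality in (7). Then $\sum_i L_iq(x_i)^2=\|q\|^2$ for every quadratic $q$, so $\Lambda=1$. By (9), any fixed $D\in(0,\frac12)$ decreases $F$ once the $c_i$ are small and $T>0$. A multiple of $S$ is also needed: if $\gamma=b=0$ and $A<0$, the new variance is $1-\sqrt2S/D$.

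## 4. A GRADIENT INEQUALITY

We call a set or function *definable* if it is first-order definable, with real parameters, from addition, multiplication, order and the powers $x\mapsto x^a$ ($x>0$, $a\in\mathbb R$ fixed). Ratios of polynomials with real exponents are examples. Miller [16] proved that this structure is o-minimal and polynomially bounded. We use the following standard consequences [16, 17].

* **(a)** Derivatives of definable functions are definable. A definable family of nonempty sets has a definable choice function.
* **(b)** A definable function of $s\in\mathbb R$ is $C^1$ for large $s$. As $s\to\infty$ it is either eventually zero or asymptotic to $as^r$ with $a\ne0$.
* **(c)** A definable set is a finite union of $C^1$ cells. A cell is a submanifold that is definably $C^1$-diffeomorphic to a Euclidean space. The projection of a cell onto its first several coordinates is a cell. The fibers of this projection are cells, and the projection has a definable $C^1$ section.

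**Lemma 2.** *Let $\Phi:\mathbb R^N\to\mathbb R$ be $C^1$, and suppose that $\Phi(\log\xi_1,\dots,\log\xi_N)$ is definable. For every $\Phi_*\in\mathbb R$ there is a $K$ such that, wherever $\varepsilon=\Phi_*-\Phi(\eta)>0$,*
$$\Big|\varepsilon\log\frac1\varepsilon-\langle\eta,\nabla\Phi(\eta)\rangle\Big|\le K\big(\varepsilon+|\nabla\Phi(\eta)|\big).\tag{11}$$

**Proof.** On the open set $\{\varepsilon>0\}$ put
$$\xi=(e^{\eta_1},\dots,e^{\eta_N},\varepsilon),\qquad \nu=\frac{(\nabla\Phi,\varepsilon)}{\sqrt{|\nabla\Phi|^2+\varepsilon^2}}.$$
The set $Z$ of all pairs $(\nu,\xi)$ is definable, because $\partial/\partial\eta_k=\xi_k\,\partial/\partial\xi_k$. It suffices to prove that $G=\langle\nu,\log\xi\rangle$ is bounded on each cell of a decomposition of $Z$.

**Step 1: Reduction to a bounded manifold.** Along a $C^1$ curve in $Z$, the form $\langle\nu,d\log\xi\rangle$ is a multiple of $d\Phi+d\varepsilon=0$. Hence
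$$dG=\langle\log\xi,d\nu\rangle.\tag{12}$$
Fix a cell. Let $\Omega$ be its projection to the coordinates $\nu$, and let $\nu\mapsto(\nu,\zeta(\nu))$ be a section as in (c). By (12), $G$ is constant on the fibers. So we may regard it as the $C^1$ function $\langle\nu,\log\zeta(\nu)\rangle$ on the bounded manifold $\Omega$.

If $\Omega$ is a point, we are done. Otherwise take a definable diffeomorphism $\varphi$ of $\Omega$ onto a Euclidean space, and set
$$R=2+|\varphi|^2+\sum_k(\zeta_k+1/\zeta_k).$$
This function is definable, $C^1$ and unbounded, and its sublevel sets are compact. From now on gradients are taken along $\Omega$. By the formula for $G$ and by (12),
$$|G|\le\sqrt{N+1}\,\log R,\qquad|\nabla G|\le\sqrt{N+1}\,\log R.\tag{13}$$

**Step 2: The gradient of $R$ is large.** For large $s$, choose definably a point $\chi(s)$ that minimizes $|\nabla R|$ on the nonempty compact set $\{R=s\}$. By (b), each coordinate of $\chi'$ is eventually zero or asymptotic to some $as^r$. Since $\chi$ is bounded, $r<-1$. Thus $|\chi'(s)|\le s^{-1-2\delta}$ for some $\delta>0$ and all large $s$. Differentiating $R(\chi(s))=s$ gives $1\le|\nabla R(\chi(s))|\,|\chi'(s)|$. Therefore
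$$|\nabla R|\ge R^{1+2\delta}\quad\text{wherever $R$ is large.}\tag{14}$$

**Step 3: A maximum principle.** Fix a sign and a number $\lambda>0$. By (13), the function $\pm G+R^{-\delta}-\lambda R$ attains its maximum on $\Omega$. At a maximum point,
$$|\nabla G|=(\delta R^{-1-\delta}+\lambda)|\nabla R|.$$
If $R$ is large there, (13) and (14) give $\delta R^\delta\le\sqrt{N+1}\log R$. So the point lies in a compact set $\{R\le R_1\}$ with $R_1$ independent of $\lambda$. Hence, everywhere on $\Omega$,
$$\pm G-\lambda R\le1+\max_{R\le R_1}|G|.$$
Let $\lambda\to0$. Q.E.D.

## 5. ITERATED EB FOR MULTIVARIATE GAUSSIAN DENSITIES

We consider objectives with three properties.

* **(A)** $f$ is $C^2$ and bounded above, and $\nabla^2f\succeq-LI$ for some $L>0$.
* **(B)** For each $i$, multiplying $z_{i1},\dots,z_{iJ}$ by a common positive factor does not change $F$. Equivalently, $\sum_jc_{ij}=0$.
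* **(C)** $F$ or $e^F$ is definable.

**Examples.** Divide the data into utterances of at most $d$ frames. A path $\mathbf s$ assigns a Gaussian $s_i$ to each frame $i$ of an utterance. Its monomial is $\prod_iz_{is_i}^\kappa$, where $\kappa>0$ is the acoustic scale. For utterance $k$, let $P_k\not\equiv0$ and $Q_k-P_k$ be nonnegative combinations of these monomials. The MMI and expected accuracy objectives are
$$F=\sum_k\log(P_k/Q_k)\qquad\text{and}\qquad F=\sum_kP_k/Q_k .$$
This allows arbitrary mixtures, HMM topologies and fixed lattices. Both objectives are bounded above and satisfy (B) and (C).

To check the Hessian bound, give each path a probability proportional to its term in $Q_k$, and put $V=\kappa\sum_iv_{is_i}$. The second derivative of $\log Q_k$ in the direction $v$ is $\operatorname{Var}V$, and $\log P_k$ is convex in $u$. The ratio $P_k/Q_k$ is the mean of a $[0,1]$-valued function $a$ of the path, so its second derivative is $\mathbb E[(a-\mathbb Ea)(V-\mathbb EV)^2]\ge-\operatorname{Var}V$. Finally, $V^2\le\kappa^2d\sum v_{ij}^2$, with $i$ running over the utterance. Thus (A) holds with $L=\kappa^2d$.

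**The iteration.** Take $L_{ij}=L$ in the definition of $\Lambda_j$. Write $T=\sum_jT_j$ and $\gamma=(\gamma_1,\dots,\gamma_J)$. Fix $M\ge1$ and set $B=2Lm$. At step $t=0,1,\dots$, apply (1)–(3) simultaneously, using for all Gaussians one constant $C_t\in[C_t^*,MC_t^*]$, where
$$C_t^*=\max_j\big(2\Lambda_j(t)+20S_j(t)\big)+BW_t^2,\qquad W_t=1+\sum_{s<t}\Big(\frac{|\gamma(s)|}B+\frac{\sqrt{T(s)}}{C_s}\Big).\tag{15}$$
All these quantities are available before the step. Let $F_t$ be the value of the objective after $t$ steps.

**Theorem 2.** *Assume (A)–(C). Start from any means, any positive definite covariances and any positive weights. Then all covariances stay positive definite, and*
$$F_{t+1}-F_t\ge\frac13\Big(\frac{T(t)}{C_t}+\frac{|\gamma(t)|^2}B\Big).\tag{16}$$
*Let $F_\infty=\lim F_t$. There is a constant $K$ such that, for all $t\ge3$:*

1. *$F_\infty-F_t\le K(\log t)^K/t$.*
2. *$C_t\le K(\log t)^K$.*
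3. *$|\mu_j(t)|\le K$ and $K^{-1}(\log t)^{-K}I\preceq\Sigma_j(t)\preceq KI$.*
4. *The squared gradient norm $T+|\gamma|^2$ is at most $K(\log t)^K/t$ at step $t$. Its minimum over the steps $t,\dots,2t-1$ is at most $K(\log t)^K/t^2$.*

The constant $K$ depends on the problem and on the run, and we do not compute it. The iteration does not use it.

**Proof.** The letter $K$ denotes constants independent of $t$, which may change from line to line.

**Step 1: Growth.** By (15), $|\gamma_j|\le S_j\le C_t/20$. Hence $0.95\,C_t\le D_j\le1.05\,C_t$ and $D_j\ge2\Lambda_j+18S_j$, and Lemma 1 applies. The increment of $u_{ij}$ is $\Delta_j(x_{ij})+\gamma_j/B$. By (A),
$$F_{t+1}-F_t\ge\sum_j\sum_i\big(c_{ij}\Delta_j(x_{ij})-L\Delta_j(x_{ij})^2\big)+|\gamma|^2\Big(\frac1B-\frac{Lm}{B^2}\Big).$$
Apply (10) with $2L$ in place of $L_i$. It shows that the $j$-th inner sum is at least $T_j/(2D_j)\ge T_j/(3C_t)$. The last term equals $|\gamma|^2/(2B)$. This proves (16).

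Put
$$\varepsilon_t=F_\infty-F_t,\qquad\Gamma_t=\sqrt{T(t)+C_t|\gamma(t)|^2/B},\qquad\sigma_t=\Gamma_t/C_t,\qquad \ell_t=\sum_{s<t}\sigma_s.$$
Since $C_t\ge B$, we have $T(t)+|\gamma(t)|^2\le\Gamma_t^2$ and
$$3(\varepsilon_t-\varepsilon_{t+1})\ge\Gamma_t^2/C_t=\Gamma_t\sigma_t\ge B\sigma_t^2.\tag{17}$$
By (16) and (17), $|\gamma(t)|$ and $\sigma_t$ are bounded. If some $\varepsilon_t=0$, the parameters stop changing and all claims hold. So assume that every $\varepsilon_t>0$.

**Step 2: The second moments are bounded.** The increments of $W_t$ are bounded and $W_t\ge1$, so $W_{t+1}\le KW_t$. Therefore
$$\sum_t\frac{|\gamma(t)|}{C_t}\le\sum_t\frac{W_{t+1}-W_t}{W_t^2}\le K\sum_t\Big(\frac1{W_t}-\frac1{W_{t+1}}\Big)<\infty.\tag{18}$$
Let $\rho_j=|\mu_j|^2+\operatorname{tr}\Sigma_j$. Taking the trace in (2) gives
$$(C_t+\gamma_j)\hat\rho_j=C_t\rho_j+\sum_ic_{ij}|y_i|^2.$$
When we sum over $j$, the data terms cancel by (B). Thus
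$$\big(1-\max_j|\gamma_j|/C_t\big)\sum_j\hat\rho_j\le\sum_j\rho_j .$$
Since $\max_j|\gamma_j|/C_t\le1/20$, (18) shows that $\sum_j\rho_j$ stays bounded. This gives the upper bounds in claim 3.

**Step 3: The length $\ell_t$ controls the constants.** Let $r_t=1+\max_{ij}|x_{ij}|$ at step $t$. We have $\tau_j=\sqrt{T_j}/D_j\le2\sqrt{T(t)}/C_t\le2\sigma_t$. So (6) gives
$$r_{t+1}\le e^{4\sigma_t}r_t,\qquad\Sigma_j(t)\succeq e^{-4\ell_t}\Sigma_j(0).\tag{19}$$
Taking $v=c/L$ in (7), where $c=(c_{ij})$, gives $|c|^2\le2L(\sup f-F_0)$. Hence $S_j\le Kr_t^2$. Also $\Lambda_j\le Kr_t^4$. With $Y_t=r_t^2+W_t$, it follows that $C_t\le KY_t^2$. Moreover,
$$W_{t+1}-W_t\le\sigma_t\big(\sqrt{C_t/B}+1\big)\le K\sigma_tY_t.$$
Together with (19), this gives $Y_{t+1}\le e^{K\sigma_t}Y_t$. Therefore
$$C_t\le Ke^{K\ell_t}.\tag{20}$$

**Step 4: A lower bound for $\Gamma_t$.** We pass to the log-linear form of the model (cf. [8]). Write
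$$q_j(y)=\log\big(w_j\mathcal N(y;\mu_j,\Sigma_j)\big)=\sum_k\eta_{jk}\phi_k(y),$$
where the $\phi_k$ are the monomials of degree at most two. The function $\Phi(\eta)=f\big((q_j(y_i))_{ij}\big)$ makes sense for every coefficient vector $\eta$. We have $z_{ij}=\prod_k(e^{\eta_{jk}})^{\phi_k(y_i)}$. So by (C), Lemma 2 applies to $\Phi$ or to $e^\Phi$.

The entries of $\nabla\Phi$ are $\sum_ic_{ij}\phi_k(y_i)$. By Step 2, each $\phi_k$ has bounded second moment under each Gaussian of the iteration. So (4) gives
$$|\nabla\Phi(\eta(t))|\le K\max_jS_j\le K\Gamma_t.\tag{21}$$

Next, $q_j(y_i)=\bar q_j-\frac12(|x_{ij}|^2-n)$, where $\bar q_j=\log w_j-\frac12\log\det(2\pi\Sigma_j)-\frac n2$. Hence
$$\langle\eta,\nabla\Phi\rangle=\sum_{ij}c_{ij}q_j(y_i)=\sum_j\big(\gamma_j\bar q_j-\tfrac12\operatorname{tr}A_j\big).$$
By (3) and (6), one step changes $\bar q_j$ by at most $|\gamma_j|/B+n\tau_j\le2n(W_{t+1}-W_t)$. Thus $|\bar q_j|\le KW_t\le K\sqrt{C_t/B}$. Since $|\operatorname{tr}A_j|\le\sqrt{2nT_j}$, we obtain
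$$|\langle\eta(t),\nabla\Phi(\eta(t))\rangle|\le K\Gamma_t.\tag{22}$$

Apply Lemma 2 to $\Phi$ at the level $F_\infty$, or to $e^\Phi$ at the level $e^{F_\infty}$. In the second case the gap and the gradient are multiplied by factors in $[e^{F_0},e^{F_\infty}]$. In both cases (21) and (22) give
$$\varepsilon_t\log(1/\varepsilon_t)\le K(\varepsilon_t+\Gamma_t).$$
Since $\varepsilon_t\to0$, there is a $t_0$ with $\varepsilon_{t_0}<1/e$ such that
$$\varepsilon_t\log(1/\varepsilon_t)\le K\Gamma_t\qquad(t\ge t_0).\tag{23}$$

**Step 5: The length is doubly logarithmic.** Fix $t\ge3$ and consider the indices $s$ with $t_0\le s<t$. The function $x\log(1/x)$ increases on $(0,1/e)$. So (17) and (23) give
$$\sigma_s\le\frac{3(\varepsilon_s-\varepsilon_{s+1})}{\Gamma_s}\le K\int_{\varepsilon_{s+1}}^{\varepsilon_s}\frac{dx}{x\log(1/x)}.$$
Hence the indices with $\varepsilon_{s+1}\ge1/t$ contribute at most $K\log\log t$ to $\ell_t$.

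For the indices with $\varepsilon_s<1/t$, (17) gives $\sum\sigma_s^2\le3/(Bt)$. By the Cauchy–Schwarz inequality they contribute at most $\sqrt{3/B}$. At most one index is of neither kind, and $\sigma_s$ is bounded. Therefore
$$\ell_t\le K+K\log\log t.$$
With (19) and (20), this proves claims 2 and 3.

**Step 6: The rate.** For $t_0\le s<t$, (23) gives $\Gamma_s\ge\varepsilon_s/K$. By (17) and claim 2,
$$\frac1{\varepsilon_{s+1}}-\frac1{\varepsilon_s}\ge\frac{\varepsilon_s-\varepsilon_{s+1}}{\varepsilon_s^2}\ge\frac1{KC_s}\ge\frac1{K(\log t)^K}.$$
Summing over $s$ proves claim 1. Finally, (17) gives $\sum_{s\ge t}\Gamma_s^2/C_s\le3\varepsilon_t$. Together with claims 1 and 2, this proves claim 4. Q.E.D.

**Remark.** A weaker conclusion holds for frozen weights under (A) alone. Take $C_t=\max_j(2\Lambda_j+20S_j)$. By Theorem 1, step $t$ gains at least $T(t)/(3C_t)$. If $T(s)\ge\delta^2>0$ for all $s<t$, then $\sum_{s<t}\sqrt{T(s)}/C_s\le K/\delta$, and so $C_s\le Ke^{K/\delta}$ as in Step 3. Summing the gains gives $t\delta^2\le Ke^{K/\delta}$. Hence $\min_{s<t}T(s)=O(1/\log^2t)$.

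**Corollary 1.** *Let $F$ in Theorem 2 be an MMI objective.*

*(i) If each $P_k$ is a single monomial, then $F_\infty$ is the supremum of $F$ over all means, covariances and weights.*

*(ii) If $F_0<F_\infty=0$, then $F_\infty-F_t\ge1/(Kt)$ for some $K$ and all $t\ge1$.*

**Proof.** (i) We can write
$$\Phi(\eta)=-\sum_k\log\sum_{\mathbf s}\omega_{k\mathbf s}e^{\langle a_{k\mathbf s},\eta\rangle},$$
with all $\omega_{k\mathbf s}>0$ and, for each $k$, at least one $a_{k\mathbf s}=0$. Along the iteration each inner sum lies in $[1,e^{-F_0}]$. Pass to a subsequence on which every $\langle a_{k\mathbf s},\eta(t)\rangle$ converges in $[-\infty,\infty)$.

Delete the terms whose exponents tend to $-\infty$. This gives a concave function $\Psi\ge\Phi$. The image of a linear map is closed, so a single point $\eta^*$ realizes all the finite limits. Then $\Psi(\eta^*)=F_\infty$. Also $\nabla\Psi(\eta^*)=\lim\nabla\Phi(\eta(t))=0$, by (21) and claim 4. Hence $F_\infty=\max\Psi\ge\sup\Phi$.

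(ii) Since $F_0<0$, some $Q_k-P_k$ is nonzero, so every $\varepsilon_t=-F_t>0$. The number $c_{ij}/\kappa$ is the difference between the probabilities of $\{s_i=j\}$ under the path distributions of $P_k$ and $Q_k$. Their total variation distance is at most $1-P_k/Q_k\le\varepsilon_t$. So $|c|\le K\varepsilon_t$.

We have $T_j\le S_j^2\le\Lambda_j|c|^2/L$ and $D_j\ge2\Lambda_j$. By (9),
$$L\sum_i\Delta_j(x_{ij})^2\le4\Lambda_jT_j/D_j^2\le|c|^2/L.$$
Also $|\gamma|\le\sqrt m\,|c|$. Thus one step moves $u$ by at most $K|c|$. The variance bound in the Examples, applied to $P_k$, gives $\nabla^2f\preceq LI$. Hence $\varepsilon_t-\varepsilon_{t+1}\le K\varepsilon_t^2$. Since $\varepsilon_t\to0$, the increments of $1/\varepsilon_t$ are bounded. Q.E.D.

By (i), case (ii) occurs, for example for $F=\log\big(z_{11}/(z_{11}+z_{12})\big)$. So the power of $t$ in claim 1 cannot be improved for this iteration.

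## 6. THE CONSTANTS MUST GROW

Take two Gaussians on the line, $\kappa=1$, and three utterances. Each utterance has two paths, with coefficient 1.

* The first has frames $(\frac12,-\frac12)$, correct path $12$ and competitor $21$.
* The second has frames $(1,-1,0,0)$, correct path $1122$ and competitor $2211$.
* The third is a copy of the second with the roles of the two paths exchanged.

Write $q_1(y)-q_2(y)=\beta y^2+\alpha y+\text{const}$. The MMI objective is
$$F=-\log(1+e^{-\alpha})-2\log(2\cosh\beta).$$
It does not depend on the weights, so (3) plays no part. Consider the models with means $\pm\mu$ and variances $v\pm a$, where $v=1-\mu^2$. They form the domain $\mathcal D=\{(\mu,a):|a|<1-\mu^2\}$.

**Theorem 3.** *Let $C_t>0$ be any sequence with $C_t=o(\log^2t)$. For almost every starting point in $\mathcal D$, the iteration (1, 2) either produces a variance that is not positive or has $\inf_tF_t=-\infty$. An orbit can avoid both outcomes only if $a_t=0$ for some $t$.*

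**Proof.** **Step 1: The map.** Differentiating $F$ in the coefficients of $q_1$ shows that $\sum_ic_{i1}y_i^k$ equals $0$, $1/(1+e^\alpha)$ and $-2\tanh\beta$ for $k=0,1,2$. For the second Gaussian the signs are reversed. So (1, 2) preserve the form of the model and read
$$\hat\mu=\mu+\frac1{C(1+e^\alpha)},\qquad\hat a=a-\frac2C\tanh\beta,\tag{24}$$
where $\alpha=2\mu v/\delta$, $\beta=a/\delta$ and $\delta=v^2-a^2$.

**Step 2: The variances shrink.** Suppose that an orbit stays in $\mathcal D$ and that $F_t$ is bounded below. Then $\beta_t$ is bounded. From $v^2=\delta+\beta^2\delta^2$ and $\delta\le1$ we get $\delta_t\le v_t^2\le K\delta_t$. Hence $\alpha_t\le K/v_t$. The sequence $\mu_t$ increases inside $(-1,1)$, so
$$\sum_t\frac1{C_t(1+e^{K/v_t})}\le2.$$
Since $\sum1/C_t=\infty$, it follows that $\mu_t\uparrow1$, and so $v_t$ is eventually decreasing. For large $t$, the terms with index between $t/2$ and $t$ give $t/2\le2(1+e^{K/v_t})\log^2t$. Thus $v_t\le K/\log t$, and $C_t\delta_t\to0$.

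**Step 3: Instability.** If $a_t\ne0$ for all $t$, then
$$\frac{a_{t+1}}{a_t}=1-\frac2{C_t\delta_t}\cdot\frac{\tanh\beta_t}{\beta_t}\longrightarrow-\infty.$$
This contradicts $|a_t|<1$. So $a_t=0$ for some $t$.

**Step 4: The exceptional set.** For each $C$, the map (24) is analytic on the connected set $\mathcal D$. On the line $a=0$ its Jacobian determinant is $\big(1-2/(Cv^2)\big)\,\partial\hat\mu/\partial\mu$. On that line $\partial\hat\mu/\partial\mu\to1$ as $\mu\to1$. So the determinant is not identically zero, and it vanishes only on a null set. It follows that preimages of null sets are null. The starting points whose orbits reach $\{a=0\}$ therefore form a countable union of null sets. Q.E.D.

Thus in this example every fixed $C$, however large, fails from almost every starting point in $\mathcal D$. The constants (15) grow at most like a power of $\log t$, and by Corollary 1 they drive the same objective to its supremum from every starting point.
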